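# One Exponential Moment Shows That the Perceptron Algorithm Is Fast

Claude

*Autonomous unpublished manuscript*

**Abstract:** Baum showed that the Perceptron algorithm learns any half space to accuracy $\epsilon$ in time $O(\frac{n^2}{\epsilon^3})$ when the examples are uniform on the sphere $S^n$. A short, self-contained proof is given here. It exponentiates the classical Perceptron potential, bounds the expected effect of one example, and applies Markov's inequality once. It needs no band around the target hyperplane, no preliminary count of updates, and no separate tail bounds. The proof allows arbitrary thresholds, keeps the additive logarithmic dependence on the confidence parameter $\delta$, and improves Baum's constants. It also bounds the average error of the whole run. Baum's time bound $O(\frac{n^2}{\epsilon^3\delta^2})$ for non-malicious distributions follows in a few lines. An appendix shows how to pick out an accurate half space from the run.

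## §1: Introduction

The classical convergence theorem [Rosenblatt, 1962; Novikoff, 1962] bounds the number of Perceptron updates in terms of the smallest distance from an example to the target hyperplane. For examples drawn from a continuous distribution this distance can be tiny. The insight of [Baum, 1990] was that examples so near the hyperplane are too rare to prevent approximate learning. For the uniform distribution he proved that $O(\frac{n}{\epsilon^2})$ updates and $O(\frac{n}{\epsilon^3})$ examples suffice. He then extended the result to any distribution chosen independently of the target.

Later work supplied general tools for such statements. There are mistake bounds which charge for small margins through a loss function [Freund and Schapire, 1999], with especially short proofs in [Mohri and Rostamizadeh, 2013]. There are conversions from mistakes to error probabilities [Littlestone, 1989; Cesa-Bianchi et al., 2004; Zhang, 2005]. The rarity of small margins also underlies the analysis of gradient descent in [Frei et al., 2021] and of the Perceptron against smoothed adversaries in [Block and Simchowitz, 2022]. For half spaces through the origin, other update rules are analyzed in [Servedio, 1999; Dasgupta et al., 2009; Yan and Zhang, 2017].

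Baum's proof and the proof one can assemble from these tools both have two probabilistic stages. One shows that the algorithm cannot update often. The other shows that an inaccurate algorithm must update often. We will see that the updates need not be counted at all, and that one inequality about a single example then replaces both stages.

The ingredients are old. The potential, a squared distance to a multiple of the target, is the one used by Baum and in [Duda and Hart, 1973]. Exponentiating a potential is a standard device of drift analysis [Hajek, 1982]. Exponential supermartingales are used for on-line learning in [Zhang, 2005], and one similar in shape to ours is used for subgradient methods in [van Parys, 2026]. Our contribution is the shortcut in equation (5) below, which we have not seen applied to this problem.

Section 2 states Baum's theorem. Section 3 proves it and compares the proof with the earlier ones. Section 4 treats non-malicious distributions, and Appendix A gives a rule for selecting one half space. Baum's separate results on convex sets are not discussed.

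## §2: Learning a Half Space from Random Examples

Let $S^n$ be the unit sphere in $\Re^{n+1}$, with $n\ge2$ as in Baum's analysis, and let $0<\epsilon,\delta<1$. A vector $v=(w,\theta)$ classifies $x\in S^n$ as $+1$ if $w\cdot x\ge\theta$ and as $-1$ otherwise. The target function $f$ is given by $v_*=(w_*,\theta_*)$ with $\|w_*\|=1$. We may assume $|\theta_*|\le1$.[1] The distance from $x$ to the target hyperplane is

$$d(x)=|w_*\cdot x-\theta_*|.$$

The learner receives examples $(x,f(x))$, with the points $x$ drawn independently from a distribution $D$. We write $\mathrm{err}(v)$ for the probability that $v$ misclassifies such a point. As in [Valiant, 1984], the goal is error at most $\epsilon$ with confidence $1-\delta$.

Baum's theorem says that for uniform $D$, with confidence $1-\delta$, the Perceptron algorithm reaches a candidate of error at most $\epsilon$ within[2]

$$\frac{2}{\epsilon}\max\Big(144\ln\frac{2}{\delta},\ \frac{48n}{\epsilon^2}\Big) \tag{1}$$

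examples. His algorithm runs until such a candidate is reached. We will prove the stronger statement that the candidates have *average* error below $\epsilon$.

## §3: The Perceptron Algorithm on the Uniform Sphere

For a point $x$ put $z=f(x)\,(x,-1)$. The algorithm begins at $v_0=0$ and uses a fresh example at each step. It sets $v_{k+1}=v_k+z$ if $v_k$ misclassifies the example, and $v_{k+1}=v_k$ otherwise. Thus $k$ counts examples, whether or not they cause an update. Directly from the definitions,

$$\|z\|^2=2,\qquad v_*\cdot z=d(x),\qquad v\cdot z\le0\ \text{ if } v \text{ misclassifies } x. \tag{2}$$

**Theorem 1:** Let $D$ be uniform on $S^n$, let the target be any half space, and let $M$ be an integer with

$$M\ \ge\ \frac{2}{\epsilon}\Big(\frac{30n}{\epsilon^2}+\ln\frac1\delta\Big).$$

With probability at least $1-\delta$, the average of $\mathrm{err}(v_0),\dots,\mathrm{err}(v_{M-1})$ is less than $\epsilon$. In particular, one of these candidates has error less than $\epsilon$.

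*Proof:* Put $\lambda=2e\sqrt n/\epsilon$, so that $\lambda^2<30n/\epsilon^2$.

The coordinate $s=w_*\cdot x$ has density $c\,(1-s^2)^{(n-2)/2}\le c$ on $[-1,1]$, where $c$ is the normalizing constant. Integration gives $E|s|=2c/n$, and symmetry gives $Es^2=1/(n+1)$. Since $(E|s|)^2\le Es^2$, we have $2c\le\sqrt n$. Hence

$$E\,e^{1-\lambda d(x)}\ \le\ c\int_{-\infty}^{\infty}e^{1-\lambda|s-\theta_*|}\,ds\ \le\ \frac{e\sqrt n}{\lambda}\ =\ \frac\epsilon2. \tag{3}$$

Let $N_k=\frac12\|v_k-\lambda v_*\|^2$, so that $N_0\le\lambda^2$. If $v_k$ misclassifies the next example $x$, then by (2)

$$N_{k+1}-N_k=(v_k-\lambda v_*)\cdot z+\tfrac12\|z\|^2\ \le\ 1-\lambda d(x). \tag{4}$$

Otherwise $N_{k+1}=N_k$, and this case has probability $1-\mathrm{err}(v_k)$ given the past. Adding the two cases and using (3),

$$E\big[e^{N_{k+1}-N_k}\,\big|\,v_0,\dots,v_k\big]\ \le\ 1-\mathrm{err}(v_k)+E\,e^{1-\lambda d(x)}\ \le\ e^{\epsilon/2-\mathrm{err}(v_k)}. \tag{5}$$

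It follows that the expectation of

$$Z_k=\exp\Big(N_k+\sum_{j<k}\big(\mathrm{err}(v_j)-\tfrac\epsilon2\big)\Big)$$

does not increase with $k$, so $EZ_M\le Z_0\le e^{\lambda^2}$. If the average error is at least $\epsilon$, then $Z_M\ge e^{\epsilon M/2}$, because $N_M\ge0$. By Markov's inequality this has probability at most $e^{\lambda^2-\epsilon M/2}\le\delta$. **Q.E.D.**

Since $\frac{30}{48}+\frac1{144}<\frac23$, Theorem 1 asks for fewer examples than (1), for every $n$, $\epsilon$ and $\delta$. A step costs $O(n)$ arithmetic operations, so the serial time is $O(\frac{n^2}{\epsilon^3}+\frac n\epsilon\ln\frac1\delta)$. This completes the proof of Baum's theorem.

His intermediate bound on the number of updates was not needed, but the same calculation gives it.

**Corollary 2:** For uniform $D$, let $K$ be the number of updates made before the error first becomes at most $\epsilon$. With probability at least $1-\delta$, $K\le\frac{43n}{\epsilon^2}+\log_2\frac1\delta$.

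*Proof:* Freeze the algorithm once its error is at most $\epsilon$, and let $K_k$ count the updates in the first $k$ steps. Before freezing, a step multiplies $2^{K_k}e^{N_k}$ by a factor whose conditional mean is at most $1-\mathrm{err}(v_k)+2\cdot\frac\epsilon2\le1$, exactly as in (5). Thus $E\,2^{K_k}\le e^{\lambda^2}$ for all $k$, and $E\,2^K\le e^{\lambda^2}$ by monotone convergence. Apply Markov's inequality and note that $4e^2/\ln2<43$. **Q.E.D.**

We now compare the proof of Theorem 1 with its predecessors. Each needs an estimate on the sphere, like (3), and the algebra of one update, like (4). The difference lies in what comes next.

Baum splits the updates according to whether they fall in a band around the target hyperplane. A counting argument shows that in a long run at least $7/12$ of them do. A Chernoff bound, applied to the adaptively chosen subsequence of updates, shows that this is unlikely while the error is large. A second tail bound converts updates into examples, and the two failure probabilities are added.

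The shortest route to the full theorem that we know from the later literature starts by proving the hinge loss mistake bound. It then needs a Chernoff bound for the total hinge loss of the target, a multiplicative martingale bound relating mistakes to errors, and a union bound. Replacing the two tail bounds by expectations shortens it, but makes the dependence on $1/\delta$ polynomial. Using additive tail bounds gives $\epsilon^{-2}\ln\frac1\delta$ in place of $\epsilon^{-1}\ln\frac1\delta$.

Each of these tail bounds is itself proved by bounding an exponential moment for one step, iterating, and applying Markov's inequality. The whole probabilistic part of Theorem 1 is one such calculation. The saving comes from (5). There the error of the candidate enters directly, through the probability that nothing changes. The contribution of the mistakes is bounded by an integral over *all* examples, which does not depend on the candidate.

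## §4: Non-Malicious Distributions

In Baum's non-malicious model, one adversary picks the distribution and another picks the target, without communication. His formal requirement is that the target have no preferred direction relative to $D$. Accordingly we fix $D$ and $\theta_*$ and draw $w_*$ uniformly. A distribution and threshold chosen at random, independently of $w_*$, are covered by conditioning on them.

The proof of Theorem 1 used uniformity only to obtain (3). For any $D$, any target and any $\lambda>0$, it therefore shows that

$$E_{x\sim D}\,e^{1-\lambda d(x)}\le\frac\epsilon2\quad\Longrightarrow\quad \Pr\Big[\frac1M\sum_{k<M}\mathrm{err}(v_k)\ge\epsilon\Big]\le e^{\lambda^2-\epsilon M/2}. \tag{6}$$

It remains to exchange the roles of $x$ and $w_*$.

**Theorem 3:** Fix any distribution $D$ on $S^n$ and any threshold $\theta_*$, and draw $w_*$ uniformly from $S^n$. Let $M$ be an integer with

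$$M\ \ge\ \frac2\epsilon\Big(\frac{120n}{\epsilon^2\delta^2}+\ln\frac2\delta\Big).$$

With probability at least $1-\delta$ over the target and the examples, $v_0,\dots,v_{M-1}$ have average error less than $\epsilon$. The algorithm thus reaches accuracy $\epsilon$ in serial time $O(\frac{n^2}{\epsilon^3\delta^2})$.

*Proof:* Put $\lambda=4e\sqrt n/(\epsilon\delta)$, so that $\lambda^2<120n/(\epsilon\delta)^2$. For each fixed $x$, the variable $w_*\cdot x$ has the density used in (3). Interchanging expectations gives

$$E_{w_*}E_{x\sim D}\,e^{1-\lambda d(x)}\ \le\ \frac{e\sqrt n}{\lambda}\ =\ \frac{\epsilon\delta}{4}.$$

By Markov's inequality, the hypothesis of (6) fails with probability at most $\delta/2$ over $w_*$. When it holds, (6) bounds the probability of a bad run by $\delta/2$. **Q.E.D.**

## Appendix A: An Accurate Hypothesis Can Be Selected

Baum's theorem bounds the time at which an accurate candidate appears, without giving a test for recognizing it. Our bound on the average error makes an explicit output easy to supply.

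One option is the majority vote of $v_0,\dots,v_{M-1}$, as in [Freund and Schapire, 1999]. Wherever the vote is wrong, at least half of the candidates are wrong. Its error is therefore at most twice their average error, and no further examples are needed. If a single half space is wanted, one can test a few candidates on fresh examples, in the spirit of [Littlestone, 1989].

**Theorem 4:** Suppose $v_0,\dots,v_{M-1}$ have average error less than $\epsilon$. Draw $r=\lceil\log_2\frac1\delta\rceil$ of them independently and uniformly. Among these, output one making the fewest mistakes on $m=\lceil\frac2\epsilon\ln\frac r\delta\rceil$ fresh examples. With probability at least $1-2\delta$, the output has error at most $8\epsilon$.

*Proof:* At least half of the candidates have error at most $2\epsilon$. One of these is drawn except with probability at most $2^{-r}\le\delta$.

Let $X$ count the test mistakes of a candidate with error $p$. Then $E\,2^X=(1+p)^m\le e^{pm}$ and $E\,2^{-X}=(1-p/2)^m\le e^{-pm/2}$. By Markov's inequality,

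$$\Pr[X\ge4\epsilon m]\le e^{(2-4\ln2)\epsilon m}\quad\text{if }p\le2\epsilon,$$

$$\Pr[X\le4\epsilon m]\le e^{(4\ln2-4)\epsilon m}\quad\text{if }p>8\epsilon.$$

Both bounds are at most $e^{-\epsilon m/2}\le\delta/r$. So, except with probability at most $\delta$, every drawn candidate of error at most $2\epsilon$ makes fewer mistakes than every drawn candidate of error above $8\epsilon$. **Q.E.D.**

Combining Theorem 4 with Theorem 1 or Theorem 3, with $\epsilon/8$ and $\delta/3$ in place of $\epsilon$ and $\delta$, gives a procedure which halts and outputs a half space of error at most $\epsilon$ with confidence $1-\delta$. The number of examples keeps its order, and the test adds time $O(\frac n\epsilon\ln^2\frac2\delta)$.

## Footnotes

[1] If $|\theta_*|>1$, moving $\theta_*$ to the nearer of $\pm1$ changes no label on the sphere except possibly that of the point $w_*$. This point has probability zero under the uniform distribution. In section 4 it has $D$-probability zero for almost every $w_*$, since $D$ has at most countably many atoms.

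[2] This is equation (6) of [Baum, 1990], with the evident misprint $\ln\frac\delta2$ read as $\ln\frac2\delta$.
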